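# Rigidity of Reversible Majority Layers and the Depth of the Narrowest Majority Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A narrow layer is cheap to build, but it has little room to transform its input without losing it. This paper determines the consequences for majority networks, with weights in {−1, 0, +1}, thresholds ±½ and connections between consecutive layers only. A layer of $n$ units on $n$ inputs which misses at most a small absolute fraction of the $2^n$ output vectors is shown to be a bijection. Its fan-in is then bounded by an absolute constant, and its inverse is given by the transposed weight matrix. The least width sufficient for all Boolean functions of $n$ arguments is shown to be $n$ for large $n$, and the worst-case depth at this width is $\Theta(2^n/(n\log n))$. The depth $O(2^n/n^2)$ suggested by counting the weights is attainable at width $n+s\le 2n$ if and only if $s=\Omega(n)$.

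## 1 Introduction

When a layered network is evaluated one layer at a time, its width measures the hardware required and its depth the running time. Mayoraz and Aviolat [MA95] met this trade-off while growing majority networks layer by layer. Each of their layers must be *faithful*: it may not give the same image to two examples with different labels. They point out that seeking faithfulness with as few units as possible may leave a harder task to the following layers, because many points are then packed in few dimensions. The present study asks how much harder. If no later layer may be wider, can the network always be completed, and at what depth?

For real-valued activations, the minimal width of universal networks has been studied extensively [PYLS21], and width can be traded for depth with little increase in the number of parameters [VYS22]. For threshold units with real weights, there are estimates of the capacity of layered architectures [BV19] and of the size of lossless encoders [MGC⁺23], and bijective layers were investigated by Ueda [Ued92]. These works do not cover our situation, in which the ternary weights are the source of the difficulty.

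A layer of $n$ majority units on $n$ inputs has $n^2$ weights, so one might expect depth $O(2^n/n^2)$ to suffice for every Boolean function. We show that the network can be completed for all $n\ge4$, but that the right order of the depth is

$$\frac{2^n}{n\log n}.$$

The reason is our main result, a rigidity theorem. A majority layer that is nearly bijective is exactly bijective and has bounded fan-in, so it can be described with only $O(n\log n)$ bits. We also show that $o(n)$ additional units per layer do not restore the bound $O(2^n/n^2)$, whereas $\varepsilon n$ additional units do.

The proof rests on an inequality for the degree-one Fourier coefficients of a bounded function, which is an equality for every majority of an odd number of bits. It is a non-asymptotic relative of the $2/\pi$ theorem (see [O'D14], and [Yu26] for a recent sharpening). An inequality with the same extremal functions, interpolating linearly between the coefficients of these majorities, is conjectured in [TC26]. Ours uses a smooth interpolation. It gives the conjectured bound when all the non-zero coefficients are interpolation nodes, and we do not claim the general conjecture.

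The model is defined in section 2. Section 3 contains two lemmas about independent outputs, and section 4 applies them to layers that lose little information. Narrow networks are constructed in section 5, and the bounds on the depth are collected in section 6.

## 2 Majority layers and layered networks

Let $\mathbb B=\{-1,+1\}$. Following [MA95], a *majority function* has the form $\operatorname{sgn}(w_0+w^\top x)$, with $w\in\{-1,0,+1\}^n$ and $w_0=\pm\frac12$. Its *fan-in* is the number of non-zero entries of $w$. Constants, literals, and conjunctions or disjunctions of two literals are majority functions.

A *majority layer* is a map $F:\mathbb B^n\to\mathbb B^m$ whose coordinates, the *units*, are majority functions. Their weight vectors are the rows of a matrix $W=(w_{ij})$. A *network* is a composition of majority layers, the last of which has one unit. Its *depth* is the number of layers, and it has *width* $m$ if no layer has more than $m$ units. We write $D(n,m)$ for the least depth within which networks of width $m$ compute all functions $\mathbb B^n\to\mathbb B$. A *task* is a partially defined Boolean function.

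Throughout, $G$ is a standard normal variable, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\log$ is in base 2. For $X$ uniform on $\mathbb B^n$ we write $\hat f(j)=\mathbb E[f(X)X_j]$, and we use three standard facts [O'D14].

- *Bessel's inequality:* $\sum_j(\mathbb E[\xi X_j])^2\le\mathbb E\xi^2$ for every random variable $\xi$.
- *Poincaré's inequality:* $\operatorname{Var}f(X)\le\frac14\sum_j\mathbb E(f(X)-f(X^j))^2$, where $X^j$ is $X$ with bit $j$ negated.
- *The central limit theorem:* for unit vectors $u$ with $\max_j|u_j|\to0$, the distribution function of $u^\top X$ tends uniformly to that of $G$, and $\mathbb E|u^\top X|\to\mu:=\sqrt{2/\pi}$.

## 3 Two Limitations on Independent Outputs

Under a uniform input, the outputs of a bijective layer are independent unbiased bits. We first derive two restrictions on such outputs.

### 3.1 How many units can one input feed?

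For real $k>0$ put

$$I(k)=\int_0^{\pi/2}\cos^kx\,dx,\qquad a(k)=\frac1{kI(k)},\qquad \eta(k)=-\frac{kI'(k)}{I(k)}.$$

For odd $k$, Wallis' formula gives $a(k)=2^{1-k}\binom{k-1}{(k-1)/2}$. This is the correlation of the majority of $k$ bits with each of them. It is of order $k^{-1/2}$, and $ka(k)=\mathbb E|X_1+\dots+X_k|$.

Logarithmic differentiation of $I(k)=\frac{\sqrt\pi}2\Gamma(\frac{k+1}2)/\Gamma(\frac k2+1)$ yields

$$\eta(k)=k\sum_{m\ge1}\frac{(-1)^{m-1}}{k+m}=\int_0^\infty\frac{e^{-v}}{1+e^{v/k}}\,dv .$$

Thus $\eta$ is continuous and strictly increasing, with values in $(0,\frac12)$.

> **Lemma 3.1** Let $f:\mathbb B^d\to[-1,1]$ satisfy $\hat f(i)\ge\theta a(k_i)$ for all $i$, where $\theta,k_1,\dots,k_d$ are positive reals. Put $U=\sum_i1/k_i$, and let $Q$ be the variance of $\eta(Uk_i)$ when $i$ is drawn with probability $p_i=1/(Uk_i)$. Then
> $$\theta\,\min(U,\sqrt U)\,(1+Q/3)\le1. \tag{1}$$
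> In particular, if $\theta=1$ then $\sum_i1/k_i\le1$, with equality only if every $k_i$ equals $d$.

**Proof**: Put $\ell_i=Uk_i=1/p_i$ and $\theta'=\theta\min(U,\sqrt U)$. Since $0<\eta<\frac12$, the function $I(k)$ decreases and $\sqrt k\,I(k)$ increases. Hence $\theta a(k_i)\ge\theta'a(\ell_i)$, so that

$$\hat f(i)I(\ell_i)\ge\theta'p_i .$$

Sorting the two values of $f$ on every edge of direction $i$ does not decrease $\hat f(i)$. It preserves the other $\hat f(j)$, as well as monotonicity in directions already sorted. So we may assume that $f$ is increasing. Replacing it by $(f(y)-f(-y))/2$, we may also assume that it is odd.

Extend $f$ multilinearly to $[-1,1]^d$. The derivative $\partial_if$ is non-negative and even on $\mathbb B^d$. Pairing $y$ with $-y$ and comparing arithmetic and geometric means, we get

$$\partial_if(t)=\mathbb E_y\Big[\partial_if(y)\,\frac{\prod_{j\ne i}(1+t_jy_j)+\prod_{j\ne i}(1-t_jy_j)}2\Big]\ge\hat f(i)\prod_{j\ne i}\sqrt{1-t_j^2}.$$

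We integrate along a path of equal quantiles, as in the classical proof of the Prékopa–Leindler inequality. For $0\le\tau\le1$, define $x_i(\tau)\in[0,\pi/2]$ by

$$\int_0^{x_i}\cos^{\ell_i}x\,dx=\tau I(\ell_i),$$

and put $t_i=\sin x_i$ and $\zeta_i=-\ell_i\ln\cos x_i$. Then $x_i'=I(\ell_i)e^{\zeta_i}$ and $\int_0^1\zeta_i\,d\tau=\eta(\ell_i)$. Therefore

$$
\begin{aligned}
1\ge f(1,\dots,1)-f(0)&\ge\int_0^1\Big(\prod_j\cos x_j\Big)\sum_i\hat f(i)\,x_i'\,d\tau\\
&\ge\theta'\sum_ip_i\int_0^1\exp\Big(\zeta_i-\sum_jp_j\zeta_j\Big)d\tau\\
&\ge\theta'\sum_ip_i\exp\Big(\eta(\ell_i)-\sum_jp_j\eta(\ell_j)\Big),
\end{aligned}
$$

where the last step is Jensen's inequality. Since $e^\xi\ge1+\xi+\xi^2/3$ for $\xi\ge-1$, inequality (1) follows. △

### 3.2 Units of large fan-in

Lemma 3.1 allows an input to feed $k$ units of fan-in $k$, however large $k$ is. The next lemma prevents this from happening throughout a layer. Its idea is an easy case of Cramér's decomposition theorem: a normal variable cannot have a random sign as an independent summand.

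> **Lemma 3.2** Consider a sequence of instances, each consisting of uniform random vectors $X\in\mathbb B^n$ and $Z\in\mathbb B^r$ on a common probability space, unit vectors $u_1,\dots,u_r\in\mathbb R^n$, and reals $b_1,\dots,b_r$. The following conditions cannot all hold:
> $$n=O(r),\qquad\max_{i,j}|u_{ij}|\to0,\qquad\max_i\Pr[Z_i\ne\operatorname{sgn}(u_i^\top X+b_i)]\to0 .$$

**Proof**: Suppose that they hold. All estimates below are uniform in the indices. As $Z_i$ is unbiased, the central limit theorem forces $b_i\to0$, so we may take $b_i=0$.

*The correlation matrix.* Let $M=\mathbb E[ZX^\top]$. Both vectors have identity covariance, so $\|M\|\le1$.

Fix $i$ and put $\chi=\mathbb E[\operatorname{sgn}(u_i^\top X)X]$. Then $u_i^\top\chi\to\mu$ and $|\chi_j|\le\Pr[|u_i^\top X|\le2|u_{ij}|]\to0$. The central limit theorem thus applies to $\chi/\|\chi\|$, and

$$\|\chi\|^2\le\mathbb E|\chi^\top X|=(\mu+o(1))\|\chi\|.$$

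It follows that $\|\chi-\mu u_i\|\to0$. By Bessel's inequality, row $i$ of $M$ is at distance $o(1)$ from $\chi$, hence from $\mu u_i$. In particular $\epsilon:=\max|M_{ij}|\to0$.

The numbers $\sigma_j^2=\sum_iM_{ij}^2$ are at most 1 and have sum $(\mu^2+o(1))r$. So eventually $r\le2n$, and for some fixed $\alpha>0$ at least $\alpha n$ indices satisfy $\sigma_j^2\ge\alpha$.

*Smoothing.* Fix a large $L$, and put

$$\varphi(t)=\tanh(Lt),\qquad\beta_L=\mathbb E\varphi'(\mu G),\qquad e_L=\mathbb E(\operatorname{sgn}G-\varphi(\mu G))^2.$$

As $L\to\infty$ we have $\beta_L\to1$ and $e_L\to0$, so we may assume $\beta_L\ge\frac12$. Let $h=M^\top\varphi(MX)$, with $\varphi$ applied to each coordinate. Then $\mathbb E\|h-M^\top Z\|^2\le(e_L+o(1))r$. We can therefore choose $j$ with

$$\sigma_j^2\ge\alpha,\qquad\mathbb E\big(h_j-(M^\top Z)_j\big)^2\le2e_L/\alpha+o(1). \tag{2}$$

*An independent summand.* Write $h_j=R+X_j\Delta$, where $R$ and $\Delta$ do not depend on $X_j$. By Taylor's formula, with constants depending on $L$,

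$$\Delta=\Delta'+O(\epsilon),\qquad\Delta'=\sum_iM_{ij}^2\,\varphi'((MX)_i).$$

Negating $X_l$ changes $\Delta'$ by

$$-2X_l\sum_iM_{il}M_{ij}^2\,\varphi''((MX)_i)+O\Big(\sum_iM_{ij}^2M_{il}^2\Big).$$

Since $\|M\|\le1$, the squares of the first terms add up over $l$ to $O(\sum_iM_{ij}^4)=O(\epsilon^2)$. The second terms are each $O(\epsilon^2)$, and their absolute values have sum $O(1)$. Poincaré's inequality gives $\operatorname{Var}\Delta'\to0$. As $\mathbb E\Delta'=\beta_L\sigma_j^2+o(1)$, we conclude that $\Delta-\beta_L\sigma_j^2\to0$ in probability.

Take $\omega=\pi/(2\beta_L\sigma_j^2)\le\pi/\alpha$. Then

$$|\mathbb Ee^{\mathrm i\omega h_j}|\le\mathbb E|\cos\omega\Delta|\to0,\qquad 
\mathbb Ee^{\mathrm i\omega(M^\top Z)_j}=\prod_i\cos(\omega M_{ij})=e^{-\omega^2\sigma_j^2/2}+o(1).$$

Together with (2), this implies $e^{-\pi^2/(2\alpha^2)}\le(\pi/\alpha)\sqrt{2e_L/\alpha}$, which is false for large $L$. △

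## 4 Layers that Lose Little Information

### 4.1 Almost bijective is bijective

> **Theorem 4.1** There are absolute constants $\delta>0$ and $K$ with the following property. If a majority layer $F:\mathbb B^n\to\mathbb B^n$ takes at least $(1-\delta)2^n$ values, then $F$ is a bijection, all its fan-ins are odd and at most $K$, and $F^{-1}(y)=\operatorname{sgn}(W^\top y)$.

**Proof**: We first fix $K$ and take $\delta$ small in terms of $K$. Until the last step, $o(1)$ refers to $\delta\to0$, uniformly in $n$ and $F$.

Let $X$ be uniform and $Y=F(X)$. Changing at most $\delta2^n$ values of $F$ makes it a bijection, so there is a uniform $Z$ with $\Pr[Y\ne Z]\le\delta$. Let $k_i$ be the fan-in of unit $i$. Call the unit *small* if $k_i\le K$, and *large* otherwise. Let $r$ be the number of large units.

If $k_i$ is even, the probability that the weighted sum vanishes is $|\mathbb EY_i|\le2\delta$, so $k_i=\Omega(\delta^{-2})$. In particular, small units have odd fan-in. If $\kappa_i$ denotes the odd member of $\{k_i,k_i+1\}$, then for every unit

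$$\mathbb E[Y_iX_j]=w_{ij}\,a(\kappa_i),\qquad k_i/\kappa_i=1-o(1).$$

*Step 1: the load of an input.* Put $\theta=1-\delta^{1/4}$. Call a connection $(i,j)$ with $w_{ij}\neq0$ *sound* if $w_{ij}\mathbb E[Z_iX_j]\ge\theta a(\kappa_i)$. By Bessel's inequality,

$$\sum_j\big(\mathbb E[(Z_i-Y_i)X_j]\big)^2\le4\delta.$$

So unit $i$ has $O(\sqrt\delta\,k_i)$ unsound connections, and a small unit has none.

Let $U_j$ be the sum of $1/\kappa_i$ over the sound connections $(i,j)$. If $U_j>0$, apply lemma 3.1 to the conditional expectation of $X_j$ given the corresponding bits $w_{ij}Z_i$, and call the resulting variance $Q_j$. We obtain

$$U_j\le1+o(1),\qquad\text{and}\qquad Q_j=o(1)\ \text{ whenever }\ U_j\ge1-o(1). \tag{3}$$

*Step 2: pure inputs can be recovered.* Call input $j$ *pure* if it feeds $k$ units of fan-in $k$, for some $1\le k\le K$. By (3), it then feeds no other small unit. Let $S=\sum_iw_{ij}Y_i$, summed over these $k$ units. This is an odd integer. We have $\mathbb E[X_jS]=ka(k)$, while comparison with $Z$ gives $\mathbb E|S|\le ka(k)+k\delta$. Hence

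$$\Pr[X_j\ne\operatorname{sgn}S]\le K\delta.$$

This event depends on at most $K^2$ input bits, so it is empty when $K\delta<2^{-K^2}$.

Let $P$ be the set of pure inputs and $J$ its complement. Let each small unit $i$ give a mass $1/k_i$ to each of its inputs. Every pure input receives mass 1, so the total mass received by $J$ is

$$(n-r)-|P|=|J|-r\ \ge 0. \tag{4}$$

If $J$ is empty, then $r=0$ and $X=\operatorname{sgn}(W^\top Y)$ identically, which gives all the conclusions of the theorem. Assume from now on that $J\ne\emptyset$.

*Step 3: large units almost avoid $P$.* Let $i$ be large. By step 2, the sign of $\mathbb E[Y_i\mid X_P]$ is a function of the outputs of the small units. The same function of the corresponding bits of $Z$ is independent of $Z_i$. Therefore

$$\mathbb E\big(\mathbb E[Y_i\mid X_P]\big)^2\le\mathbb E\big|\mathbb E[Y_i\mid X_P]\big|\le2\delta .$$

By Bessel's inequality, unit $i$ has at most $2\delta/a(\kappa_i)^2=O(\delta k_i)$ inputs in $P$.

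*Step 4: large units fill $J$.* By steps 1 and 3, every large unit contributes $1-o(1)$ to $\sum_{j\in J}U_j$. With (4), this sum is at least $(1-o(1))|J|$. By (3), all but $o(|J|)$ inputs $j\in J$ then have $U_j=1+o(1)$ and $Q_j=o(1)$.

Suppose that such an input feeds a small unit of fan-in $k$. In the distribution defining $Q_j$, this unit has probability at least $1/(2K)$. Moreover, $|\eta(U_j\kappa)-\eta(U_jk)|$ is bounded below, for all odd $\kappa\ne k$, by a positive constant depending only on $K$. So the connections with $\kappa_i\ne k$ contribute $o(1)$ to $U_j$. The number of units of fan-in $k$ fed by $j$ is then $k+o(1)$, hence exactly $k$. This contradicts $j\in J$.

Thus small units are connected to only $o(|J|)$ inputs in $J$. By (3) and (4), $|J|-r=o(|J|)$. In particular $r\ge|J|/2$.

*Step 5: conclusion.* If the theorem were false, we could take counterexamples with $K\to\infty$, and with $\delta\to0$ fast enough for steps 1 to 4 to apply. For a large unit $i$, let $u_i$ be its weight vector restricted to $J$ and normalized. By step 3 and the central limit theorem, the entries of $u_i$ are $O(K^{-1/2})$ and

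$$\Pr[Z_i\ne\operatorname{sgn}(u_i^\top X_J)]\to0$$

uniformly in $i$. Since $|J|\le2r$, this contradicts lemma 3.2. △

The theorem fails for unrestricted weights. For $n\ge3$, the units

$$y_i=\operatorname{sgn}\Big((n-2)x_i-\sum_{j\ne i}x_j\Big) \tag{5}$$

exchange the two constant vectors and fix all the others, and each of them depends on every input. If (5) is used for one coordinate and the others are copied, the layer misses exactly two values.

### 4.2 Losing a sublinear number of bits

Under a much weaker hypothesis, the weight matrix is still severely restricted.

> **Proposition 4.2** Let $t=o(m)$. The weight matrix of every majority layer $\mathbb B^m\to\mathbb B^m$ taking at least $2^{m-t}$ values is within Frobenius distance $o(m)$ of a real matrix of rank $o(m)$. The number of such layers is $2^{o(m^2)}$.

**Proof**: Take any sequence of such layers $F$ and put $V=W/\sqrt m$. Its rows and columns have norm at most 1, and its singular values $\lambda_l$ satisfy $\sum\lambda_l^2\le m$. By the pigeonhole principle, we can choose $\Lambda\to\infty$ such that $\Lambda^{12}t=o(m)$ and the squares of the singular values in $(\Lambda,\Lambda^6]$ have sum $o(m)$. Split the singular value decomposition as

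$$V=V_0+V_1+V_2,$$

according to the ranges $[0,\Lambda]$, $(\Lambda,\Lambda^6]$ and $(\Lambda^6,\infty)$. The rank of $V_1+V_2$ is at most $m/\Lambda^2$. For the first assertion it thus suffices to prove $\|V_0\|_F^2=o(m)$.

Let $X$ be uniform on a set of at least $2^{m-t}$ points on which $F$ is injective, and let $Y=F(X)$.

*The middle part.* Let $\xi$ be uniform on $\mathbb B^m$, $g$ a standard normal vector, and $\|B\|\le1$. Then

$$\mathbb Ee^{\|B\xi\|^2/4}=\mathbb Ee^{g^\top B\xi/\sqrt2}\le\mathbb Ee^{\|B^\top g\|^2/4}\le e^{\|B\|_F^2/2}.$$

The density of $X$ with respect to $\xi$ is at most $2^t$. Taking $B=V_1/\Lambda^6$ and using Jensen's inequality, we get

$$\mathbb E\|V_1X\|^2\le2\|V_1\|_F^2+4\Lambda^{12}t=o(m).$$

*The top part.* The vector $V_2X$ lies in an ellipsoid with semi-axes $\lambda_l\sqrt m$, where $\lambda_l>\Lambda^6$. By comparison of volumes, this ellipsoid is covered by at most $\prod(3\Lambda\lambda_l)$ balls of radius $\sqrt m/\Lambda$. The logarithm of their number is at most $\sum3\Lambda\lambda_l\le3m/\Lambda^5$. Let $b$ be the centre of the first ball containing $V_2X$. Given $b$, both $X$ and $Y$ have conditional entropy $m-o(m/\Lambda^4)$.

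Marton's inequality [Mar86] states that a random vector of $\mathbb B^m$ with entropy $m-\tau$ can be coupled with a uniform one at expected Hamming distance at most $\sqrt{m\tau}$. Apply it conditionally on $b$. We obtain $X'$ and $Z$, each uniform given $b$, at expected distances $o(m/\Lambda^2)$ from $X$ and $Y$ respectively. Hence $\mathbb E\|V_0(X-X')\|^2=o(m)$.

*The bottom part.* We have $V_0=V-V\Pi$, where $\Pi$ is an orthogonal projection of rank at most $m/\Lambda^2$. At most $m/\Lambda$ columns of $\Pi$ have squared norm above $1/\Lambda$. Set the corresponding columns of $V_0$ to zero, and call the result $V'$.

The rows and columns of $V_0$ are orthogonal projections of those of $V$, so they have norm at most 1. Thus $\|V_0-V'\|_F^2=o(m)$. The entries of $V'$ are at most $m^{-1/2}+\Lambda^{-1/2}$ in absolute value. Altogether,

$$\mathbb E\big[\|VX-V'X'-b\|^2+\|Y-Z\|^2\big]=o(m). \tag{6}$$

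Fix a value of $b$ for which (6) holds conditionally.

Suppose that $\|V'\|_F^2\ge2\varepsilon m$ along a subsequence, for a fixed $\varepsilon>0$. Then at least $\varepsilon m$ rows $v_i$ of $V'$ have $\|v_i\|^2\ge\varepsilon$. By (6) and the central limit theorem, all but $o(m)$ of them satisfy $Z_i=\operatorname{sgn}(v_i^\top X'+b_i)$ with probability $1-o(1)$. This contradicts lemma 3.2. The first assertion follows, and it is uniform because the sequence of layers was arbitrary.

*Counting.* The approximating matrix $W\Pi$ is the product of an $m\times o(m)$ matrix of Frobenius norm at most $m$ and an $o(m)\times m$ matrix of operator norm at most 1. For fixed $\varepsilon>0$, nets for the two factors give $2^{o(m^2)}$ matrices such that every $W$ is within Frobenius distance $\varepsilon m$ of one of them. Two ternary matrices near the same one differ in at most $4\varepsilon^2m^2$ entries. As $\varepsilon$ is arbitrary and the thresholds take only $m$ bits, the second assertion follows. △

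## 5 Construction of Narrow Networks

In this section $\mathbb B$ is identified with $\mathbb F_2$, True being 1. The successive units in a given position form a *wire*. The wires carry bits $x_0,\dots,x_{n-1}$, and one layer can permute and negate them at will.

### 5.1 Reversible gates

For $n=3$, formula (5) is a majority layer. Conjugating it by negations gives the maps

$$T_\beta:\ x\mapsto x+(x_0+x_1)(x_0+x_2+\beta)\,(1,1,1),\qquad\beta\in\mathbb F_2 .$$

The product $T_0T_1$ adds $x_0+x_1$ to all three wires. Followed by the exchange of wires 0 and 1, it performs

$$x_2\leftarrow x_2+x_0+x_1. \tag{7}$$

On four wires, the involution $x\mapsto x+(x_0+x_3)(1,1,1,1)$ consists of two gates of type (7) and one exchange. It preserves all sums $x_i+x_j$ and sends $(1,1,1,0)$ to $(0,0,0,1)$. It therefore conjugates $T_0$ into

$$x_3\leftarrow x_3+(x_0+x_1)(x_0+x_2). \tag{8}$$

Call wire 0 the *reference*, and put $z_i=x_i+x_0$. In these coordinates, negation, (7) and (8) are the NOT, controlled NOT and Toffoli gates. Each takes $O(1)$ layers and no additional unit. Any wire with $z_i=0$ can replace the reference, and gates on disjoint wires with separate references can run in parallel.

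We use two known facts about these three gates.

- **(R1)** They generate every even permutation of $\mathbb F_2^d$, without additional wires [SPMH03].
- **(R2)** A product of $d$ bits can be added to another bit by $O(d)$ gates, given one further wire whose content is arbitrary and is restored [BBC⁺95, section 7].

### 5.2 Reading a table without free wires

The next construction combines Lupanov's tabulation of all functions of a few variables [Lup58] with the device of *conditionally clean* wires [NZS24, KG24]. Nie and Zi [NZ26] use this device in a similar way for quantum Boolean oracles.

> **Lemma 5.1** Let $n\ge5$ and $0\le s\le n$. For every Boolean function $g$, the map $z_1\leftarrow z_1+g(z_3,\dots,z_{n-1})$ is a composition of $O\big(2^n/(n(s+\log n))\big)$ majority layers of at most $n+s$ units.

**Proof**: For bounded $n$, apply (R2) to each monomial of $g$, borrowing wire 2. Otherwise, let $N$ be the largest power of 2 not exceeding $n/20$. Split the arguments of $g$ into a block $u$ of $O(\log n)$ bits, specified below, and the remaining block $y$. Brackets denote indicator bits.

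For each value $c$ of $y$, we will build a sequence $R_c$ of involutions which does not involve wires 1 and 2. When $y=c$, it will leave $g(u,c)$ on a designated *result wire*.

Let $A_c$ consist of $R_c$, a Toffoli gate adding $z_2$ times the result wire to $z_1$, and $R_c$ in reverse. Its only effect is $z_1\leftarrow z_1+z_2\gamma$, where $\gamma$ does not depend on wires 1 and 2, and equals $g(u,c)$ when $y=c$. Let $B_c$ be the map $z_2\leftarrow z_2+[y=c]$, which has depth $O(n)$ by (R2). The sequence $A_c,B_c,A_c,B_c$ adds $[y=c]\,g(u,c)$ to $z_1$ and restores everything else. We run it for every $c$.

In designing $R_c$ we may assume $y=c$. After negations, the wires of $y$ then provide more than $12N$ zeros, which is enough for all the uses below. The indicators of all values of a block of $\log N$ bits can be computed along a binary tree, with $O(N)$ gates and $2N$ wires.

*First design.* Take $u=(p,q,v)$, where $p$ and $q$ have $\log N$ bits and $v$ has $\lfloor\log\log N\rfloor$ bits. There are at most $N$ Boolean functions of $v$. Compute all of them, each non-zero one as an earlier function plus one indicator. Compute also all the bits $[p=i]$ and $[q=j]$. This takes $O(N)$ gates.

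Classify the $N^2$ pairs $(i,j)$ by the function $v\mapsto g(i,j,v,c)$. Cut the classes into at most $2N$ groups of at most $N$ pairs. Give each group a wire, and add to it the products $[p=i][q=j]$ of its pairs. Each of these gates shares a wire with fewer than $3N$ others, so greedy colouring arranges them in $3N$ rounds. A round has at most $N$ gates, and each receives its own zero wire as reference.

Finally, for each group, add to the result wire the product of the group's wire and its function of $v$. The depth of $R_c$ is $O(n)$, and there are $O(2^n/(n^2\log n))$ values of $c$. The total depth is $O(2^n/(n\log n))$, at width $n$.

*Second design, for $s\ge1$.* Now let each of $p,q,v$ have $\log N$ bits, and compute all their indicators. For fixed $(i,j)$, the bit $g(i,j,v,c)$ is a disjunction of $d\le N$ indicators of $v$. Pairs with $d=0$ are skipped. Otherwise this bit is the majority of these $d$ wires and $d-1$ wires with $z=1$. Since an odd majority commutes with negation, one additional unit computes it in the coordinates $z$.

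Use this unit in a Toffoli gate adding $[p=i]\,g(i,j,v,c)$ to a wire assigned to $j$, and then discard the unit. On the $n$ wires this operation is always an involution, because the quantity added does not depend on the target wire. Split the pairs $(i,j)$ into $N$ perfect matchings, and treat up to $s$ pairs of a matching at once, with separate references. Finally, for each $j$, add $[q=j]$ times wire $j$ to the result.

Here $R_c$ has depth $O(n^2/s)$ and there are $O(2^n/n^3)$ values of $c$, for a total of $O(2^n/(ns))$. The better of the two designs gives the lemma. △

### 5.3 Merging internal representations

Bijective layers alone cannot finish the computation, since all their outputs are balanced. A bounded number of merging layers will be enough.

> **Proposition 5.2** For $n\ge4$ and $0\le s\le n$,
> $$D(n,n+s)=O\Big(\frac{2^n}{n(s+\log n)}\Big).$$

**Proof**: Let $f$ be given. Call $z=(z_1,\dots,z_{n-1})$ a *position*. Initially every position is occupied, and its *type* is the pair of values of $f$ there for $x_0=0$ and $x_0=1$. There are four types. Until the last two layers, our operations will preserve $x_0$ and move the positions, with their types, independently of $x_0$.

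Put $d=\min(4,n-1)$. A *cell* is a set of $2^d$ positions obtained by fixing $z_{d+1},\dots,z_{n-1}$. We claim that, within the stated depth, each cell can be subjected to an even permutation of its own.

For $n=4$ this is (R1). For $n\ge5$, fix a circuit for each even permutation of $\mathbb F_2^4$. Run these circuits in succession, each conditioned on the cell being one that requires this permutation. This is a bounded number of conditioned gates. Each leaves one of $z_1,\dots,z_4$ unused, so lemma 5.1 applies to it after renaming the wires. The claim follows.

Now consider the layer which replaces $x_1$ by the majority of $x_0,x_1,x_2$ and copies the other wires. It performs $z_1\leftarrow z_1z_2$. In each cell it merges $2^{d-2}$ fixed disjoint pairs of positions, and nothing else.

In each cell, give temporary arbitrary types to the vacant positions, and choose a maximal matching of positions of equal type. If two occupied positions have the same type, include such a pair. At most four positions remain unmatched, so there are at least $2^{d-1}-2\ge2^{d-2}$ pairs. Move $2^{d-2}$ of them, including the chosen pair, onto the fixed pairs. The permutation can be made even by exchanging the members of one pair. Then apply the merging layer.

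After at most 16 such rounds, each type occupies at most one position in each cell. A last permutation sends the position of type $(\alpha,\beta)$ to one with $z_1=\alpha$ and $z_2=\beta$. It can be made even by exchanging two vacant positions. At this point

$$f=(\neg x_0\wedge x_1)\vee(x_0\wedge\neg x_2),$$

which takes two more layers. △

> **Corollary 5.3** For $m\ge4$, a task is realized by a network of width $m$ if and only if some layer of $m$ majority units is faithful for it.

**Proof**: The first layer of a network realizing the task is faithful, and can be padded to $m$ units. Conversely, a faithful layer induces a task on $\mathbb B^m$. Apply proposition 5.2 to any extension of that task. △

## 6 How Deep Must a Narrow Network Be?

Below, "almost all" means a fraction of the $2^{2^n}$ Boolean functions tending to 1.

> **Theorem 6.1**
> (a) Almost all functions have no network of width $n-1$.
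>
> (b) $D(n,n)=\Theta(2^n/(n\log n))$, and the lower bound holds for almost all functions.
>
> (c) Let $0\le s=s(n)\le n$. If $s=\Omega(n)$, then $D(n,n+s)=\Theta(2^n/n^2)$. If $s=o(n)$, then for every constant $C$ almost all functions need depth greater than $C2^n/n^2$ at width $n+s$.

**Proof**: The upper bounds come from proposition 5.2. For the lower bounds, pad every layer to the full width with constant units. At width at most $2n$, there are $2^{O(n^2)}$ possible layers.

(a) The function computed is determined by the first layer and by a Boolean function of its $n-1$ outputs. This leaves $2^{O(n^2)+2^{n-1}}$ possibilities.

(b) In a network of width $n$ and depth at most $D$, consider the first layer that is not bijective. It exists, because the padded output layer is not bijective. By theorem 4.1, it takes fewer than $(1-\delta)2^n$ values, and each earlier layer is one of at most $(2n+1)^{Kn}$ maps.

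The function computed is determined by the earlier layers, by this layer, and by a Boolean function on its image. Padding with identity layers, we see that at most

$$(2n+1)^{KnD}\cdot2^{O(n^2)}\cdot2^{(1-\delta)2^n}$$

functions arise. This is $o(2^{2^n})$ when $D\le\delta2^n/(2Kn\log(2n+1))$.

(c) Counting all networks gives the lower bound $\Omega(2^n/n^2)$. Now let $s=o(n)$ and $m=n+s$, and regard the first layer as a map on $\mathbb B^m$ which ignores $s$ inputs. Consider the first layer after which at most $2^{n-1}$ internal representations remain. Each earlier layer takes more than $2^{m-s-1}$ values, so by proposition 4.2 it is one of $2^{o(n^2)}$ maps. Depth $D$ therefore yields at most

$$2^{\,o(n^2)D+O(n^2)+2^{n-1}}$$

functions. This is $o(2^{2^n})$ when $D\le C2^n/n^2$. △

## 7 Conclusions

A forward construction of a majority network never has to widen after a faithful layer of at least four units. Refusing to widen can nevertheless be expensive. For almost all functions of $n$ arguments, adding one per cent to the minimal width divides the depth by a factor of order $n/\log n$. The cause is that a layer which preserves nearly all of its input can use only $O(n)$ of its $n^2$ connections.

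Two questions remain open. First, the constants in theorem 4.1 come from a limiting argument, and we do not know the largest fan-in that occurs in a bijective majority layer. Second, the upper bound of proposition 5.2 is proved optimal only for $s=0$ and for $s=\Omega(n)$. It would be optimal for all $s\le n$ if the count in proposition 4.2 could be improved to $2^{O(m(t+\log m))}$.
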